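\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Athena}{\textsc{Athena}\xspace}
\newcommand{\Minerva}{\textsc{Minerva}\xspace}
\newcommand{\Bravo}{\textsc{Bravo}\xspace}
\newcommand{\Prov}{\textsc{Providence}\xspace}
\newcommand{\Pallas}{\textsc{Pallas}\xspace}
\newcommand{\B}{\mathcal B}

\begin{document}
\title{The \Pallas Class of Risk-Limiting Audits:\\ Adaptive Rounds Without Selection Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many ballot polling audits are designed to make a decision after every ballot ({\em ballot-by-ballot}, B2), while election officials draw ballots in rounds ({\em round-by-round}, R2). Zag\'orski {\em et al.} proved that their R2 audits \Minerva and \Athena are risk-limiting on a pre-determined round schedule, and at least as efficient as \Bravo tested at the end of each round. The later \Prov audit has both properties with adaptive round sizes. The comparison with the stronger benchmark, \Bravo tested after every ballot in selection order, has rested on numerical evidence.

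We prove that {\em every} risk-limiting B2 audit of a two-candidate contest, with or without replacement, has an R2 counterpart that needs only tallies and a tie-breaking coin and has two properties. It is risk-limiting however round sizes are adapted to the sample. And for every true tally with a correct outcome, every choice of rounds and every $n$, it is no more likely to be undetermined at a round end at or beyond ballot $n$ than the B2 audit is at ballot $n$. We call these audits \Pallas. The counterpart of \Bravo stops whenever \Prov does.

We also settle whether \Minerva and \Athena themselves tolerate adaptive round sizes. They do not: for a fixed announced margin, their worst-case risk is of exact order $\alpha\sqrt{\log(1/\alpha)}$ as the nominal risk limit $\alpha$ tends to zero.
\end{abstract}

\section{Introduction}
A ballot polling audit samples paper ballots until it has enough evidence for the announced outcome. It is risk-limiting if it confirms a wrong outcome with probability at most $\alpha$. \Bravo \cite{bravo}, Bayesian risk-limiting audits \cite{bayes}, RiLACS \cite{rilacs} and ALPHA \cite{alpha} all allow a decision after each ballot. Retrieving ballots singly is impractical, so they are run in rounds.

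\subsection{Problem}
A B2 rule can be tested on the tally at the {\em end of the round}, or on every initial segment of the sample in {\em selection order}. The second option stops sooner, but officials must record the order of the draws.

The main result of Zag\'orski {\em et al.} \cite[Theorems 3, 4 and 6]{athena} is that \Minerva and \Athena, which use only tallies, are risk-limiting and at least as efficient as end-of-round \Bravo. It assumes sampling with replacement and a schedule fixed in advance. Broadrick, Vora and Zag\'orski \cite{providence} removed the second assumption by changing the audit to \Prov. Three questions remain.
\begin{itemize}
\item Can an audit that uses only tallies provably match {\em selection-ordered} \Bravo?
\item Can this be done for other B2 audits, and without replacement? An extension of \Minerva to Bayesian audits is anticipated, without proof, in \cite{athena}.
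\item Does \Minerva really need a fixed schedule? This is left open in \cite{providence}.
\end{itemize}

\subsection{Our Contributions}
\begin{enumerate}
\item Our main result, Theorem~\ref{thm:main}, answers the first two questions for every risk-limiting B2 audit, including those that depend on ballot order. It holds for adaptive round sizes, and for all true tallies simultaneously.
\item We show that \Pallas built from \Bravo stops whenever \Prov stops, and that any R2 audit on a fixed schedule can be made adaptive at no loss of efficiency on that schedule (Corollaries~\ref{cor:prov} and~\ref{cor:complete}).
\item We extend the comparison to workloads that charge for rounds as well as ballots (Theorem~\ref{thm:work}). We show that each round of \Pallas is optimal in a natural class (Theorem~\ref{thm:opt}), and that the gain over selection order can be an unbounded factor (Theorem~\ref{thm:large}).
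\item We show that adaptive round sizes break \Minerva and \Athena (Example~\ref{ex:attack}), and determine the resulting risk up to a constant factor (Theorem~\ref{thm:minerva}).
\end{enumerate}
The proven guarantees compare as follows.
\begin{center}\small
\begin{tabular}{|l|c|c|l|}\hline
 & Adaptive & Without & At least as efficient as\\
 & rounds & replacement & \\ \hline
\Minerva, \Athena \cite{athena} & no & no & end-of-round \Bravo\\
\Prov \cite{providence} & yes & no & end-of-round \Bravo\\
\Pallas & yes & yes & any given B2 audit,\\
 & & & in selection order\\ \hline
\end{tabular}
\end{center}

\subsection{Organization}
Section~\ref{sec:model} gives the model and earlier work. Sections~\ref{sec:problem} and~\ref{sec:informal} explain the difficulties and our approach through examples. Section~\ref{sec:def} defines the audits, and Sections~\ref{sec:theorems} and~\ref{sec:minerva} state the results. Section~\ref{sec:conc} closes with open questions. The Appendix contains the proofs.

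\section{The Model}\label{sec:model}
\subsection{Ballots, audits and strategies}
Each ballot holds a vote for the announced winner or the announced loser. The winner's true fraction is $q$, the announced fraction is $p\in(\frac12,1)$, and $0<\alpha<1$. Let $K_n$ count the winner ballots among the first $n$ drawn. A {\em state} is a pair of integers $(n,k)$ with $0\le k\le n\le N$. We treat two sampling schemes together.
\begin{itemize}
\item {\em With replacement.} Put $N=\infty$ and $q_0=\frac12$. Each draw is for the winner with probability $q$.
\item {\em Without replacement.} There are $N$ ballots, $qN$ is an integer, and $q_0=\lfloor N/2\rfloor/N$. From state $(n,k)$ the next draw is for the winner with probability $(qN-k)/(N-n)$. We clip this number to $[0,1]$, so that the chain $K_n$ can be started from any state.
\end{itemize}
The outcome is correct if $q>q_0$. We write $P_q,E_q$ for probability and expectation, and $P_*,E_*$ in the case $q=q_0$, which we call the {\em tie}.

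A state is {\em feasible} if it has positive probability under the tie. For a feasible state and $q>q_0$, the likelihood ratio of $q$ to the tie is, in the two schemes respectively,
\begin{equation}\label{eq:sigma}
\sigma_q(n,k)=(2q)^k(2-2q)^{n-k},\qquad
\sigma_q(n,k)=\frac{(qN)_k}{(q_0N)_k}\cdot\frac{(N-qN)_{n-k}}{(N-q_0N)_{n-k}},
\end{equation}
where $(a)_k=a(a-1)\cdots(a-k+1)$. In each formula both factors are nondecreasing in $k$, and hence so is $\sigma_q$.

An {\em R2 audit} outputs {\em Correct} (it {\em stops}) or {\em Undetermined} (it {\em continues}) at cumulative sample sizes $n_1<n_2<\cdots$; we put $n_0=0$. A {\em strategy} chooses $n_{j+1}$ from the ordered ballots drawn so far and its own coins. It may also abandon the audit for a hand count, and it has no knowledge of future draws or coins. As in \cite{providence}, an audit is a {\em strategy-proof} $\alpha$-RLA if it outputs {\em Correct} with probability at most $\alpha$ under every strategy. We require this for every $q\le q_0$.

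A {\em B2 audit} $\B$ is described by the stopping time $T\ge1$ at which it outputs {\em Correct}, with $T=\infty$ if it never does. It may use ballot order and independent coins. {\em Selection-ordered} $\B$ stops in the first round with $n_j\ge T$.

\subsection{Related Work}
The following audits sample with replacement. \Bravo stops when $\sigma_p(n,K_n)\ge1/\alpha$. For a fixed schedule, let $\mathcal E_j$ be the event that the audit does not stop before round $j$. \Athena, with parameter $\delta\ge\alpha$, stops in round $j$ at tally $k$ if
\begin{equation}\label{eq:athena}
\frac{P_p[K_{n_j}\ge k,\ \mathcal E_j]}{P_*[K_{n_j}\ge k,\ \mathcal E_j]}\ge\frac1\alpha
\quad\text{and}\quad \sigma_p(n_j,k)\ge\frac1\delta .
\end{equation}
\Minerva is the case $\delta=\infty$. \Prov stops in a round leading from $(n,k)$ to $(n',y)$ if
\begin{equation}\label{eq:prov}
\sigma_p(n,k)\,\frac{P_p[K_{n'}\ge y\mid K_n=k]}{P_*[K_{n'}\ge y\mid K_n=k]}\ge\frac1\alpha .
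\end{equation}
It is the closest predecessor of our audits. Numerical comparisons with selection-ordered \Bravo appear in \cite{athena,providence}.

Several of our tools come from sequential analysis. Our accounting of risk is the conditional error principle of Proschan and Hunsberger \cite{PH} and M\"uller and Sch\"afer \cite{MS}; Koning and van Meer \cite{KM} give a martingale treatment. Fischer and Ramdas \cite{FR} recover the risk wasted by overshooting a threshold, and use it to enlarge a test martingale. These methods preserve validity when a design changes. What we add is a choice of design that provably does at least as well as monitoring every observation.

The idea of replacing a test by thresholds that spend risk at the same rate, used in Theorem~\ref{thm:cover}, appears in Tarima and Flournoy \cite{TF}. For a single round of \Bravo, our comparison is essentially the Blackwell--Dubins bound on the maximum of a martingale \cite{BD}. Finally, Proschan and Hunsberger \cite{PH} computed the error inflation caused by one adaptive choice of sample size in a Gaussian test. The lower bound in Theorem~\ref{thm:minerva} carries that phenomenon over to \Minerva.

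\section{The Problem}\label{sec:problem}
Our examples use $\alpha=0.1$, $p=0.9$ and sampling with replacement. Note that $1.8^3<10<1.8^4$.

\begin{example}[Adaptive rounds break \Minerva]\label{ex:attack}
Take $n_1=3$. No sample stops in this round, so $\mathcal E_2$ is the sure event. With $n_2=4$, \Minerva stops at $K_4=4$. With $n_2=9$, it stops whenever $K_9\ge7$, because
\[
\frac{P_p[K_9\ge7]}{P_*[K_9\ge7]}=\frac{0.9470\ldots}{46/512}>10 .
\]
Now choose $n_2=4$ if $K_3=3$, and $n_2=9$ otherwise. Summing over $K_3=3,2,1$, the risk is at least
\[
\frac18\cdot\frac12+\frac38\cdot\frac7{64}+\frac38\cdot\frac1{64}=\frac7{64}>0.1 .
\]
Since $\sigma_p(9,7)>2$, the same strategy breaks \Athena with $\delta=1$.
\end{example}

\begin{example}[Selection order can beat \Prov]\label{ex:coin}
Take $n_1=5$ and $q=p$. Selection-ordered \Bravo stops if the first four ballots are for the winner, which has probability $0.6561$. Each of the tallies $1,\dots,4$ has probability at least $5/32>\alpha$ under the tie. A deterministic risk-limiting rule that sees only the tally therefore stops with probability at most $0.9^5+0.1^5=0.5905$.
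\end{example}

Thus the efficiency theorem we want is false for \Minerva and for \Prov. Any audit that satisfies it using only tallies must sometimes toss a coin.

\section{An Introduction to the \Pallas Class of Audits}\label{sec:informal}
We attach to each state an amount of risk, $1-h(n,k)$, that is reserved for the rest of the audit. For \Bravo a sufficient reserve is $\min\{1,\alpha\sigma_p(n,k)\}$. At the end of a round, continuing commits the new reserve $1-h$, and stopping commits $1$. The extra price of stopping is thus $h$.

Under the tie, the expected reserve after a round is usually smaller than the reserve before it. \Pallas spends the whole difference at once, by stopping at the largest tallies.

\begin{example}
In Example~\ref{ex:coin} we have $h(0,0)=0.9$ and $h(5,5)=0$, and
\[
E_*h(5,K_5)=\tfrac{31}{32}-0.1\,(1-0.9^5)=0.927799 .
\]
So $0.027799$ is available. Stopping at tally $5$ is free. Always stopping at tally $4$ would cost $\frac5{32}h(5,4)=0.123445$, so we can afford to do so with probability about $0.2252$. The stopping probability at $q=p$ is about $0.59049+0.2252\cdot0.32805\approx0.6644$, which exceeds that of selection-ordered \Bravo.
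\end{example}

\section{The \Pallas Class of Audits}\label{sec:def}
\begin{definition}[Certificate]
A {\em certificate} is a function $h$ from states to $[0,1]$ such that:
\begin{enumerate}
\item[(H1)] $h(0,0)=1-\alpha$;
\item[(H2)] $h(n,k)$ is nonincreasing in $k$, and is zero for $k>q_0N$;
\item[(H3)] $h(n,k)\le E_*[h(n+1,K_{n+1})\mid K_n=k]$ for $n<N$;
\item[(H4)] $E_*h(n,K_n)\to1$ if $N=\infty$, and $E_*h(N,K_N)=1$ otherwise.
\end{enumerate}
A state is {\em live} if $h>0$ there.
\end{definition}

\begin{definition}[$h$-\Pallas]\label{def:pallas}
For a round from the live state $(n,k)$ to sample size $n'$, put
\[
w(y)=P_*[K_{n'}=y\mid K_n=k]\,\frac{h(n',y)}{h(n,k)},\qquad F(y)=\sum_{z\le y}w(z).
\]
Let $y^*$ be the least $y$ with $F(y)\ge1$, which exists by (H3). If the new tally is $y$, the audit outputs {\em Undetermined} with probability
\[
c(y)=\begin{cases}1 & y<y^*,\\ (1-F(y^*-1))/w(y^*) & y=y^*,\\ 0 & y>y^*,\end{cases}
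\]
and {\em Correct} otherwise. We write $T_h$ for its stopping time when every round has size one.
\end{definition}

Since $w(y^*)>0$, (H2) shows that the audit continues only in live states. Given $h$, a round requires one pass over the possible tallies. The coin is needed only at the tally $y^*$, and can be a public roll of dice.

\begin{definition}[Mixture audits]
Let $\xi$ be a probability distribution on the fractions $q>q_0$. On feasible states put
\[
h_\xi(n,k)=\max\Bigl\{0,\ 1-\alpha\int\sigma_q(n,k)\,d\xi(q)\Bigr\}.
\]
For finite $N$, put $h_\xi=0$ if $k>q_0N$, and $h_\xi=1$ if $n-k>N-q_0N$. The {\em mixture audit} is the B2 audit that stops when $h_\xi(n,K_n)$ first equals zero.
\end{definition}

\Bravo is the mixture audit with replacement for which $\xi$ is the point mass at $p$. Bayesian risk-limiting audits \cite{bayes} use statistics of the same form.

\begin{lemma}\label{lem:mix}
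The function $h_\xi$ is a certificate.
\end{lemma}

\section{Risk-Limiting and Efficiency Properties of the \Pallas Class}\label{sec:theorems}
Let $U_n$ be the event that the audit outputs {\em Undetermined} in some round with $n_j\ge n$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\B$ be any B2 audit, with or without replacement, whose stopping time satisfies $P_*[T<\infty]\le\alpha$. There is a certificate $h$ such that, under every strategy, $h$-\Pallas satisfies:
\begin{enumerate}
\item $P_q[\text{the audit outputs Correct}\,]\le\alpha$ for every $q\le q_0$;
\item $P_q[U_n]\le P_q[T>n]$ for every $q>q_0$ and every integer $1\le n\le N$.
\end{enumerate}
If $\B$ is a mixture audit, one may take $h=h_\xi$.
\end{theorem}

On a fixed schedule, part 2 with $n=n_j$ says that \Pallas is at least as likely as selection-ordered $\B$ to have stopped by round $j$, for every $j$.

\subsection{An outline of the proofs}
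Definition~\ref{def:pallas} makes $Q(y)=c(y)w(y)$ a probability distribution. Equivalently, $h$, set to zero once the audit stops, is a martingale under the tie. This gives the risk limit.

For efficiency we regard $Q$ as a transition law. It is a Doob $h$-transform: it describes a tied election conditioned on the audit never stopping. Over one round, the conditioned R2 audit and the conditioned B2 audit each select a portion of mass one from the same measure $w$. \Pallas selects the lowest such portion, so its conditioned tally is stochastically smaller. The conditioned B2 tally moves in steps of $0$ or $1$, which lets this ordering pass through later rounds. The probability of continuing under $q$ is a conditioned expectation of $(1-\alpha)\sigma_q/h$. This function is nondecreasing in the tally for every $q>q_0$, so one comparison serves all true tallies.

\subsection{The three parts of the main theorem}
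\begin{theorem}\label{thm:risk}
For every certificate $h$, $h$-\Pallas is a strategy-proof $\alpha$-RLA. If it is started from a feasible live state $(n,k)$ and never abandoned, its probability under the tie of never outputting Correct is exactly $h(n,k)$.
\end{theorem}

\begin{theorem}\label{thm:rounds}
For every certificate $h$, every strategy, every $q>q_0$ and every $1\le n\le N$, $h$-\Pallas satisfies $P_q[U_n]\le P_q[T_h>n]$.
\end{theorem}

\begin{theorem}\label{thm:cover}
For every B2 audit with $P_*[T<\infty]\le\alpha$ there is a certificate $h$ such that $P_q[T_h>n]\le P_q[T>n]$ for all $q>q_0$ and $1\le n\le N$.
\end{theorem}

These three theorems imply Theorem~\ref{thm:main}. Its last sentence holds because \Pallas stops whenever $h=0$, so that $T_{h_\xi}\le T$ for a mixture audit.

\subsection{Relation to \Prov and \Minerva}
\begin{corollary}\label{cor:prov}
Let $h$ be the certificate of \Bravo. Then \Prov stops exactly when $y>y^*$, so $h$-\Pallas stops whenever \Prov does. Moreover, on a fixed schedule and for $\frac12<q<1$, the probability that \Prov has stopped by round $j$ is at least that of selection-ordered \Bravo minus
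$\sum_{i\le j}\bigl(q(1-q)(n_i-n_{i-1})\bigr)^{-1/2}$.
\end{corollary}

An R2 audit on a fixed schedule is a B2 audit with $T\in\{n_1,n_2,\dots\}\cup\{\infty\}$. Theorem~\ref{thm:main} therefore gives the following, which applies to \Minerva and \Athena.

\begin{corollary}\label{cor:complete}
For every audit that is risk-limiting on a fixed schedule, some \Pallas audit with the same risk limit is at least as likely to have stopped by each round of that schedule, for every $q>q_0$. It remains risk-limiting if the schedule is changed during the audit.
\end{corollary}

\subsection{Efficiency}
Officials pay for rounds as well as for ballots \cite{providence}. Call a {\em workload} any nonnegative function of the sequence of rounds drawn that does not decrease when a round is appended. For an infinite sequence, take the limit.

\begin{theorem}\label{thm:work}
Let $\B$ be a mixture audit. For every strategy $\pi$ there is a strategy $\pi'$ with the following property. For every $q>q_0$ and every workload, the expected workload of $h_\xi$-\Pallas under $\pi'$ is at most that of selection-ordered $\B$ under $\pi$.
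\end{theorem}

Call an R2 audit an {\em $h$-extension} if it agrees with $h$-\Pallas on rounds of size one, stops whenever a round ends with $h=0$, and bases each decision only on the state at the start of the round, the ordered ballots of that round and fresh coins.

\begin{theorem}\label{thm:opt}
Let $q>q_0$, and let $(n,k)$ satisfy $P_q[T_h>n,\,K_n=k]>0$. Among all $h$-extensions that are strategy-proof $\alpha$-RLAs, $h$-\Pallas has the largest $P_q$-probability of stopping in a round from $(n,k)$ to any given size $n'$.
\end{theorem}

The next result concerns the size of the gain. Let $\Phi$ be the standard normal distribution function, and let $\Phi(z_\alpha)=1-\alpha$.

\begin{theorem}\label{thm:large}
Sample with replacement. Fix a certificate $h$ and a B2 audit with $P_*[T<\infty]\le\alpha$. Let $q\downarrow\frac12$ and $(2q-1)\sqrt n\to x\in(0,\infty)$. Then $h$-\Pallas stops in a first round of size $n$ with probability tending to $\Phi(x-z_\alpha)$, the largest limit possible at risk $\alpha$. In contrast, $\limsup P_q[T\le n]\le\alpha$.
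\end{theorem}

Suppose, then, that $\B$ is held fixed while the true margin shrinks. For any target stopping probability in $(\alpha,1)$, the first round that \Pallas needs is a vanishing fraction of the one that selection-ordered $\B$ needs.

\section{The Risk of \Minerva and \Athena with Adaptive Rounds}\label{sec:minerva}
Rule \eqref{eq:athena} involves only $n_1,\dots,n_j$. It can therefore be run under any strategy, by treating the sizes chosen so far as a fixed schedule, as we did in Example~\ref{ex:attack}. Let $R(\alpha)$ be the supremum of its probability of outputting {\em Correct}, over all strategies and all $q\le\frac12$.

\begin{theorem}\label{thm:minerva}
Fix $p\in(\frac12,1)$ and $\delta\in(0,\infty]$. There are constants $c_1,c_2>0$ such that, for all sufficiently small $\alpha$,
\[
c_1\,\alpha\sqrt{\log(1/\alpha)}\ \le\ R(\alpha)\ \le\ c_2\,\alpha\sqrt{\log(1/\alpha)} .
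\]
The lower bound is achieved with two rounds. The upper bound allows any number.
\end{theorem}

So the fixed schedule in \cite[Theorems 3 and 4]{athena} is necessary, and no constant-factor reduction of the nominal risk limit can replace it for all $\alpha$.

\section{Conclusion}\label{sec:conc}
In a two-candidate ballot polling audit, tallies and a tie-breaking coin suffice to match any B2 audit applied in selection order, and round sizes may be chosen freely as the audit proceeds. \Minerva and \Athena should be used only with schedules fixed in advance.

Theorem~\ref{thm:opt} concerns one round at a time; we have not found the certificate and strategy that minimize a given total workload. The certificate is explicit for mixture audits, but for a general B2 audit it requires the law of $T$ under the tie, which may be expensive to compute. We also leave open the extension of the efficiency results to ballots with more than two possible values.

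\appendix
\section{Proofs}
\subsection{Preliminaries}
For finitely supported measures $\mu,\mu'$ of equal mass on the integers, write $\mu\preceq\mu'$ if $\sum_{z\le y}\mu(z)\ge\sum_{z\le y}\mu'(z)$ for all $y$. Equivalently, every nondecreasing function has no larger integral under $\mu$ than under $\mu'$. Equivalently again, there is a coupling in which the first coordinate never exceeds the second.

A {\em threshold function} equals $1$ below some integer, called its boundary, lies in $(0,1]$ there, and vanishes above it.

\begin{lemma}\label{lem:low}
Let $w$ be a finitely supported measure of mass at least $m>0$, with cumulative sums $F$. Let $y^*$ be least with $F(y^*)\ge m$, and let $c$ be the threshold function with boundary $y^*$ and $\sum cw=m$. Then:
\begin{enumerate}
\item[(a)] $cw$ has cumulative sums $\min\{m,F\}$, and $cw\preceq w'$ for every measure $w'\le w$ of mass $m$;
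\item[(b)] $c\le b$ for every threshold function $b$ with $\sum bw\ge m$.
\end{enumerate}
\end{lemma}
\begin{proof}
The formula in (a) is immediate, and the cumulative sums of $w'$ are at most $\min\{m,F\}$. For (b), let $z$ be the boundary of $b$. Then $F(z)\ge m$, so $y^*\le z$. If $y^*<z$ we are done. If $y^*=z$, then $F(z-1)+b(z)w(z)\ge m$ gives $b(z)\ge c(z)$.
\end{proof}

\begin{lemma}\label{lem:order}
Consider two Markov chains with steps in $\{0,1\}$. Suppose that at each time and position the first is no more likely to step up than the second. If the first starts no higher, they can be coupled so that it is never higher.
\end{lemma}
\begin{proof}
Drive both with the same uniform variables. When the chains are equal, the first steps up only if the second does. When they differ, one step cannot reverse their order.
\end{proof}

We use two further facts. {\em Ville's inequality} says that a nonnegative supermartingale started at $v$ ever reaches level $x$ with probability at most $v/x$. By \cite[Theorem 1.1]{BMM}, an integer random variable $X$ with a log-concave mass function, such as a binomial or hypergeometric variable, satisfies
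\begin{equation}\label{eq:atom}
\max_kP[X=k]\le\frac{2}{\sqrt{1+4\operatorname{Var}X}}\le\frac1{\sqrt{\operatorname{Var}X}} .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
(H1) and (H2) follow from \eqref{eq:sigma}. Under the tie, $Z_n=\int\sigma_q(n,K_n)\,d\xi(q)$ is a supermartingale. As $z\mapsto\max\{0,1-\alpha z\}$ is convex and nonincreasing, (H3) holds on feasible states. It holds on the others because neither $k$ nor $n-k$ can decrease.

With replacement, $Z_n$ is the likelihood ratio of $\int P_q\,d\xi$ to $P_*$. These laws are mutually singular by the law of large numbers, so $Z_n\to0$ almost surely under the tie. Without replacement, $Z_N=0$ under the tie. Either way (H4) follows.
\end{proof}

\subsection{Proof of the risk-limiting property}
\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Let $M_j=h(n_j,K_{n_j})$ if the audit has not stopped by round $j$, and $M_j=0$ otherwise. Keep $M_j$ constant once no more rounds are drawn. Condition on the past, including the choice of a round from $(n,k)$ to $n'$. The function $c(y)h(n',y)$ is nonincreasing in $y$. For $q\le q_0$, Lemma~\ref{lem:order} gives
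\begin{align*}
E_q[M_{j+1}\mid\text{past}]&\ge E_*[c(K_{n'})h(n',K_{n'})\mid K_n=k]\\
&=h(n,k)\sum_yc(y)w(y)=M_j ,
\end{align*}
with equality under the tie. Since $M_j\le1$, the probability of not having stopped by round $j$ is at least $E_qM_j\ge1-\alpha$. Letting $j\to\infty$ proves the first claim.

By (H3) and (H4), under the tie $h(n,K_n)$ is a submartingale in $[0,1]$ whose limit, or final value, is $1$ almost surely. This remains true after conditioning on a feasible state. If the audit is never abandoned, the bounded martingale $M_j$ therefore converges to the indicator that it never outputs {\em Correct}. Taking expectations proves the second claim.
\end{proof}

\subsection{The conditioned chain}
For a round from a feasible live state $(n,k)$ to size $n'$, put $Q=cw$. This is a probability distribution on tallies $y$ for which $(n',y)$ is feasible and live. Let $Y_n$ be the Markov chain on such states whose transitions are the distributions $Q$ for rounds of size one. Its steps lie in $\{0,1\}$.

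\begin{lemma}\label{lem:key}
Let $(n,k)$ and $(n,\tilde k)$ be feasible and live, with $k\le\tilde k$. For the round from $(n,k)$ to $n'$, we have $Q\preceq\operatorname{Law}(Y_{n'}\mid Y_n=\tilde k)$.
\end{lemma}
\begin{proof}
Multiply the one-step transition probabilities of $Y$ along a path from $(n,k)$ to $(n',y)$. The ratios of $h$ telescope, and the factors $c$ are at most one. Summing over paths gives $P[Y_{n'}=y\mid Y_n=k]\le w(y)$. Lemma~\ref{lem:low}(a) now proves the claim for $\tilde k=k$, and Lemma~\ref{lem:order} extends it to $\tilde k\ge k$.
\end{proof}

Fix $q>q_0$. On feasible live states define
\[
g(n,k)=(1-\alpha)\,\sigma_q(n,k)/h(n,k).
\]
Then $g(0,0)=1$, and $g$ is nondecreasing in $k$. By the definition of the likelihood ratio,
\begin{equation}\label{eq:change0}
g(n,k)\,P_q[K_{n'}=y\mid K_n=k]=w(y)\,g(n',y)\qquad\text{if }w(y)>0 .
\end{equation}
Suppose that $g(n,k)$, $P_q[K_{n'}=y\mid K_n=k]$ and $c(y)$ are all positive. Then $(n',y)$ is live. For finite $N$ we also have $y\le q_0N$ and $n'-y\le N-qN<N-q_0N$. So the transition is possible under the tie, and $w(y)>0$. Hence for every $y$,
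\begin{equation}\label{eq:change}
g(n,k)\,P_q[K_{n'}=y\mid K_n=k]\,c(y)=Q(y)\,g(n',y),
\end{equation}
where the right side is read as zero if $Q(y)=0$. Applying \eqref{eq:change} to rounds of size one shows that $g(n,Y_n)$ is a supermartingale and that, with $Y_0=0$,
\begin{equation}\label{eq:Th}
P_q[T_h>n]=E\,g(n,Y_n).
\end{equation}

\subsection{Proofs of the efficiency properties}
\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
We bound $P_q[U_m]$ for a fixed $m$. Define
\[
v(n,k)=\begin{cases}E[g(m,Y_m)\mid Y_n=k] & n<m,\\ g(n,k) & n\ge m.\end{cases}
\]
By Lemma~\ref{lem:order}, $v$ is nondecreasing in $k$. The process $v(n,Y_n)$ is a martingale up to time $m$ and a supermartingale afterwards. So for any round, Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:super}
\sum_yQ(y)v(n',y)\le E[v(n',Y_{n'})\mid Y_n=k]\le v(n,k).
\end{equation}

Run the audit under $P_q$ with any strategy. Almost surely, each state in which it continues is feasible and live, with $g>0$. Let $V_j$ be the value of $v/g$ at $(n_j,K_{n_j})$ if the audit has not stopped by round $j$, and zero otherwise. Keep it constant once no more rounds are drawn. By \eqref{eq:change} and \eqref{eq:super}, whichever $n'$ the strategy chooses at $(n,k)$,
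\[
E_q[V_{j+1}\mid\text{past}]\le\frac1{g(n,k)}\sum_yQ(y)v(n',y)\le V_j .
\]
On $U_m$ some $V_j$ equals $1$. Ville's inequality and \eqref{eq:Th} give $P_q[U_m]\le V_0=P_q[T_h>m]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
{\em Step 1: a threshold audit.} Let $\mu'_n(k)=P_*[T>n,\,K_n=k]$. Its mass $m_n$ is nonincreasing and at least $1-\alpha$. Write $\mu P$ for the result of advancing a measure $\mu$ by one draw under the tie. Put $\mu_0=\mu'_0$, and inductively $\mu_n=b_n\cdot(\mu_{n-1}P)$, where $b_n$ is the threshold function of Lemma~\ref{lem:low} for the measure $\mu_{n-1}P$ and mass $m_n$. Its boundary is a feasible tally, so $b_n(k)=0$ for $k>q_0N$.

We claim that $\mu_n\preceq\mu'_n$. If this holds at $n-1$, then $\mu_{n-1}P\preceq\mu'_{n-1}P$ by Lemma~\ref{lem:order}. Let $F\ge F'$ be the cumulative sums of these two measures. Those of $\mu_n$ are $\min\{m_n,F\}$. Those of $\mu'_n$ are at most $\min\{m_n,F'\}$, because $\mu'_n\le\mu'_{n-1}P$. This proves the claim.

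Let $T^\circ$ be the stopping time of the B2 audit that continues at $(n,k)$ with probability $b_n(k)$. Under $q>q_0$ it continues only in feasible states. Since $\sigma_q$ is nondecreasing in $k$,
\begin{equation}\label{eq:mono}
P_q[T^\circ>n]=\sum_k\sigma_q(n,k)\mu_n(k)\le\sum_k\sigma_q(n,k)\mu'_n(k)\le P_q[T>n].
\end{equation}

{\em Step 2: the certificate.} Put $h(0,0)=1-\alpha$ and, for $n\ge1$,
\[
h(n,k)=\mathbf 1\{k\le q_0N\}\;E_*\Bigl[\prod_{n<i\le N}b_i(K_i)\Bigm|K_n=k\Bigr].
\]
(H1) holds by definition and (H2) by Lemma~\ref{lem:order}. Using the Markov property, and for $n=0$ the bound $E_*\prod_{i\ge1}b_i(K_i)=\inf_nm_n\ge1-\alpha$, we get
\begin{equation}\label{eq:hb}
h(n,k)\le E_*[b_{n+1}(K_{n+1})\,h(n+1,K_{n+1})\mid K_n=k].
\end{equation}
This implies (H3).

For finite $N$, (H4) is immediate. For $N=\infty$, the product $\prod_{i\ge1}b_i(K_i)$ has positive expectation, so the event $\sum_i(1-b_i(K_i))<\infty$ has positive probability. Permuting finitely many ballots changes only finitely many terms of the sum. By the Hewitt--Savage zero--one law the event has probability one. Hence $\prod_{i>n}b_i(K_i)\to1$ almost surely, which gives (H4).

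{\em Step 3: comparison.} For a round of size one, \eqref{eq:hb} says that $\sum b_{n+1}w\ge1$. So $c\le b_{n+1}$ by Lemma~\ref{lem:low}(b), and $P_q[T_h>n]\le P_q[T^\circ>n]$. Now apply \eqref{eq:mono}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prov}]
Put $d(z)=P_*[K_{n'}=z\mid K_n=k]\,(1-\alpha\sigma_p(n',z))$. Then $\sum_zd(z)=h(n,k)$. Condition \eqref{eq:prov} says that $\sum_{z\ge y}d(z)\le0$, that is, $\sum_{z<y}d(z)\ge h(n,k)$. For $y\le y^*+1$ the last sum equals $h(n,k)F(y-1)$. So the condition fails for $y\le y^*$ and holds for $y=y^*+1$. It holds for larger attainable $y$ because the left side of \eqref{eq:prov} is an average of $\sigma_p(n',z)$ over $z\ge y$, and so is nondecreasing in $y$.

On the same ballots, the two audits can first differ only in a round that ends at $y^*$. Bound the conditional probability of this in each round by \eqref{eq:atom}, and apply Theorem~\ref{thm:main}.
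\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:work}]
Let $h=h_\xi$. Since $T_h\le T$ on every ballot sequence, we may replace $\B$ by the B2 audit with stopping time $T_h$.

The strategy $\pi'$ maintains a simulated ballot sequence whose tally $\tilde k$ is at least the real tally $k$. It requests the size $n'$ that $\pi$ would request on the simulated sequence. By Lemma~\ref{lem:key}, we can couple a variable $y$ of law $Q$ with a path of $Y$ from $(n,\tilde k)$ to time $n'$ so that $y\le Y_{n'}$. If the real audit continues at tally $y$, then $\pi'$ draws the path from its conditional law given $y$, and appends the increments to the simulated sequence. If $Q(y)=0$, which has probability zero for $q>q_0$, it abandons the audit. This construction does not depend on $q$.

Consider the auxiliary process obtained by iterating these couplings, and let $y_j\le Y_{n_j}$ be its two coordinates after round $j$. In this process the simulated tally evolves as the chain $Y$. Fix sizes $n_1,\dots,n_{j+1}$, and let $S$ be the event that $\pi$ requests them first. By \eqref{eq:change}, applied once per round, \Pallas under $\pi'$ draws these rounds with $P_q$-probability $E[g(n_j,y_j);S]$. By \eqref{eq:change}, applied once per ballot, the selection-ordered audit under $\pi$ draws them with probability $E[g(n_j,Y_{n_j});S]$. The first is no larger, since $g$ is nondecreasing.

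An expected workload is a constant plus the sum, over all finite sequences of rounds, of such a probability times the nonnegative increment caused by the last round. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The hypothesis implies that $(n,k)$ is feasible and live, that $g(n,k)>0$, and that $\rho=P_*[T_h>n,\,K_n=k]>0$. Let $c'(y)$ be the probability that the competing audit continues, given the new tally $y$. It is the same under $q$ and under the tie, since all orders of the round are equally likely given its tally.

Use rounds of size one throughout, except for a single round to $n'$ if the state $(n,k)$ is reached. By the second part of Theorem~\ref{thm:risk}, under the tie the competitor never outputs {\em Correct} with probability
\[
1-\alpha+\rho\,h(n,k)\Bigl(\sum_yc'(y)w(y)-1\Bigr).
\]
The risk limit forces $\sum c'w\ge1$. Thus $Q'=c'w/\sum c'w$ satisfies $Q'\le c'w\le w$, and $Q\preceq Q'$ by Lemma~\ref{lem:low}(a). By \eqref{eq:change0}, the competitor continues under $P_q$ with probability at least
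\[
\sum_yQ'(y)\frac{g(n',y)}{g(n,k)}\ \ge\ \sum_yQ(y)\frac{g(n',y)}{g(n,k)} .
\]
By \eqref{eq:change}, the right side is the probability that \Pallas continues.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
In the first round $E_*[c(K_n)h(n,K_n)]=1-\alpha$, so (H4) gives $E_*c(K_n)\to1-\alpha$. By the central limit theorem $y^*=n/2+(z_\alpha+o(1))\sqrt n/2$, and the stopping probability under $q$ tends to $\Phi(x-z_\alpha)$. The Neyman--Pearson test of level $\alpha$ has the same limiting power, so no audit does better.

For the B2 audit, $E_*\sigma_q(n,K_n)^2=(1+(2q-1)^2)^n\to e^{x^2}$. For fixed $m$, split the event $T\le n$ according to whether $T\le m$. Continuity in $q$ and the Cauchy--Schwarz inequality give
\[
\limsup P_q[T\le n]\le P_*[T\le m]+e^{x^2/2}P_*[m<T<\infty]^{1/2}.
\]
Let $m\to\infty$.
\end{proof}

\subsection{Proof of the bounds for \Minerva and \Athena}
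Sampling is now with replacement, and $\alpha\le\delta$ is small. Constants $C$, and those implied by $\asymp$, depend only on $p$. Put
\begin{gather*}
A=\log(1/\alpha),\qquad D(r)=r\log(2r)+(1-r)\log(2-2r),\\
\nu=A/D(p),\qquad G_t(k)=P_*[K_t\ge k].
\end{gather*}
Note that $P_*[G_t(K_t)\le a]\le a$ for fixed $t$. By Stirling's formula, uniformly for $r$ in a compact subinterval of $(0,1)$, $t\ge1$ and $0\le z\le t$ with $|z-rt|\le1$,
\begin{equation}\label{eq:stirling}
P_r[K_t=z]\asymp t^{-1/2},\qquad P_*[K_t=z]\asymp t^{-1/2}e^{-tD(r)}.
\end{equation}
We use two facts from \cite[Theorems 1, 2 and 6]{athena}. On a fixed schedule, each round of \eqref{eq:athena} stops exactly when the tally reaches a threshold. And it stops whenever $\sigma_p\ge1/\alpha$.

\begin{lemma}\label{lem:tail}
Suppose that rule \eqref{eq:athena}, for some schedule, stops at tally $k$ in a round from size $s$ to size $t$. Then
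\[
G_t(k)\le\alpha P_p[K_t\ge k]\qquad\text{and}\qquad G_t(k)\le E_*\min\{1,\alpha\sigma_p(s,K_s)\}.
\]
\end{lemma}
\begin{proof}
Fix the schedule, and let $\mathcal E$ be the event of no stop in an earlier round. Let $\Omega$ be either the sure event or $\{\sigma_p(s,K_s)<1/\alpha\}$. In both cases $\mathcal E\subseteq\Omega$.

For $n<s$, let $\phi_n(y)$ be the $P_*$-probability of no stop up to ballot $n$, given $K_n=y$. For $s\le n\le t$, let $\phi_n(y)=P_*[\mathcal E\mid K_n=y,\Omega]$. Each $\phi_n$ is defined on an interval of tallies; at $n=s$, conditioning on $\Omega$ only shortens that interval. The value $\phi_{n+1}(y)$ is a weighted average of those of $\phi_n(y-1)$ and $\phi_n(y)$ that are defined, multiplied by a nonincreasing indicator if an earlier round ends at $n+1$. By induction each $\phi_n$ is nonincreasing.

A nonincreasing and a nondecreasing function of $K_t$ have nonpositive covariance. Applying this to $\phi_t$ and $\sigma_p$, conditionally on $\{K_t\ge k\}\cap\Omega$, and using \eqref{eq:athena}, we get
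\[
\frac1\alpha\le E_*[\sigma_p(t,K_t)\mid K_t\ge k,\mathcal E]\le E_*[\sigma_p(t,K_t)\mid K_t\ge k,\Omega].
\]
That is, $P_*[K_t\ge k,\Omega]\le\alpha P_p[K_t\ge k,\Omega]$. The sure event gives the first claim. The other choice gives $G_t(k)\le\alpha P_p[\Omega]+P_*[\Omega^c]$, which is the second.
\end{proof}

\begin{lemma}\label{lem:jump}
Let $s\ge1$ and $0<a<\frac12$. Let $t\ge s$ be chosen from the first $s$ ballots and independent coins. Then
$P_*[G_t(K_t)\le a,\ K_t\le pt]\le Ca\sqrt s$.
\end{lemma}
\begin{proof}
Let $\kappa(t)$ be the least $k$ with $G_t(k)\le a$. It is nondecreasing in $t$, and $t/2<\kappa(t)\le t+1$. The event $K_s\ge\kappa(s)$ has probability at most $a$.

Now let $k=\kappa(s)-d\ge0$, where $1\le d\le s+1$, and first take $t$ fixed. The event $\{K_s=k,\ \kappa(t)\le K_t\le pt\}$ is empty unless $t-s\ge d$. In that case, given $K_t=z\in[t/2,pt]$, the variable $K_s$ is hypergeometric with variance
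\[
\frac{s(t-s)}{t-1}\cdot\frac zt\Bigl(1-\frac zt\Bigr)\ge\frac{\min\{s,t-s\}}2\,p(1-p)\ge\frac d4\,p(1-p).
\]
By \eqref{eq:atom} the event has probability at most $Ca/\sqrt d$. Given $K_s=k$, the random $t$ is independent of the later ballots, so the same bound holds for it by averaging. Sum over $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minerva}, upper bound]
It suffices to treat the tie. Indeed, a strategy for $q<\frac12$ can be run under the tie on a copy of the sample in which each winner ballot is changed to a loser ballot with probability $1-2q$. The thresholds depend only on the round sizes, so the real sample stops no later than the copy.

Write $D=D(p)$ and $\Delta=\log\frac p{1-p}$, and take $\lambda=\nu^{-1/2}\le1$. Under $P_p$, $\log\sigma_p(s,K_s)$ is a sum of $s$ independent terms with mean $D$ and range $\Delta$. By $\min\{1,x\}\le x^{1-\lambda}$ and Hoeffding's lemma, for $s\ge\nu$ and large $\nu$,
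\begin{align*}
E_*\min\{1,\alpha\sigma_p(s,K_s)\}&\le\alpha e^{\lambda A}E_p\,\sigma_p(s,K_s)^{-\lambda}\\
&\le\alpha\exp\Bigl(-\lambda D(s-\nu)+\frac{\lambda^2s\Delta^2}8\Bigr)
\le\alpha\exp\Bigl(\frac{\Delta^2}8-\frac{D(s-\nu)}{2\sqrt\nu}\Bigr).
\end{align*}
For integers $u\ge0$ put $s_u=\lceil\nu\rceil+u\lceil\sqrt\nu\rceil$ and $a_u=\alpha e^{\Delta^2/8-uD/2}$, which is below $\frac12$ for small $\alpha$. Suppose the audit stops at tally $k$ in a round from $s$ to $t$. By Lemma~\ref{lem:tail}, $G_t(k)\le\alpha$ always, and $G_t(k)\le a_u$ if $s\ge s_u$. There are four cases.

{\em Case 1: $k\ge pt$.} If $t\ge\nu$, then $\sigma_p(t,k)\ge e^{tD}\ge1/\alpha$. If $t<\nu$, Lemma~\ref{lem:tail} gives
\[
\frac1\alpha\le\frac{P_p[K_t\ge k]}{P_*[K_t=k]}=\sigma_p(t,k)\,\frac{P_p[K_t\ge k]}{P_p[K_t=k]}\le C\sqrt\nu\;\sigma_p(t,k).
\]
Here the last fraction is nonincreasing in $k$ by log-concavity, and is at most $C\sqrt t$ at $k=\lceil pt\rceil$ by \eqref{eq:stirling}. By Ville's inequality this case has probability at most $C\alpha\sqrt\nu$.

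{\em Case 2: $k<pt$ and $t<s_0$.} Then $\alpha\ge G_t(k)\ge P_*[K_t=\lceil pt\rceil]$, so \eqref{eq:stirling} forces $t\ge\nu-C\log\nu$. A union bound over these $t$ gives probability at most $C\alpha\log\nu$.

{\em Case 3: $k<pt$ and $s<s_0\le t$.} The end of the round containing ballot $s_0$ is chosen before that ballot is drawn; take it to be $s_0$ if there is no such round. Lemma~\ref{lem:jump} bounds the probability by $C\alpha\sqrt{s_0}$.

{\em Case 4: $k<pt$ and $s_u\le s<s_{u+1}$ for some $u\ge0$.} Stops with $t<s_{u+1}$ have probability at most $\lceil\sqrt\nu\rceil a_u$, by a union bound over $t$. Otherwise the round contains ballot $s_{u+1}$, and Lemma~\ref{lem:jump} gives the bound $Ca_u\sqrt{s_{u+1}}$. Since $s_{u+1}\le C(u+2)\nu$ and $a_u$ decays geometrically, the sum over $u$ is at most $C\alpha\sqrt\nu$.

Adding the four cases gives $R(\alpha)\le C\alpha\sqrt\nu$.
\end{proof}

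\begin{proof}[Proof of Theorem~\ref{thm:minerva}, lower bound]
The function $\ell(r)=r\log(2p)+(1-r)\log(2-2p)$ is increasing, and $\ell(p)=D(p)>0$. Choose $\frac12<r_1<r_2<p$ with $\ell(r_1)>0$.

Take a first round of size $s=\lfloor A/2\rfloor$. Every likelihood ratio is then at most $2^s<1/\alpha$, so no sample stops and $\mathcal E_2$ is the sure event. Suppose $K_s=k$ with $r=k/s\in[r_1,r_2]$. Choose the second cumulative size to be the least $t\ge1$ with $t^{-1/2}e^{-tD(r)}\le\varepsilon\alpha$, where the constant $\varepsilon\in(0,1)$ is fixed below. As $D(r)<\log2<1$, for small $\alpha$ we have $t>A\ge2s$. Minimality of $t$ gives
\begin{equation}\label{eq:t}
\varepsilon\alpha/3\le t^{-1/2}e^{-tD(r)}\le\varepsilon\alpha .
\end{equation}

Let $z=\lceil rt\rceil$. Successive terms of the sum $G_t(z)$ have ratio at most $(1-r_1)/r_1<1$. So \eqref{eq:stirling} and \eqref{eq:t} give $G_t(z)\le C\varepsilon\alpha$, and we fix $\varepsilon$ to make this at most $\alpha/2$. For small $\alpha$, uniformly in $r$, we also have $P_p[K_t\ge z]\ge\frac12$ and $\sigma_p(t,z)\ge e^{t\ell(r_1)}\ge1/\delta$. Thus rule \eqref{eq:athena} stops if $K_t=z$.

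Since $z-k=\lceil r(t-s)\rceil$, applying \eqref{eq:stirling} to each round gives
\[
P_*[K_s=k,\ K_t=z]\asymp\frac{e^{-tD(r)}}{\sqrt{s(t-s)}}\ge\frac{\varepsilon\alpha}{3\sqrt s}.
\]
There are at least $(r_2-r_1)s-1$ admissible values of $k$, and the corresponding events are disjoint. The risk is therefore at least a constant times $\alpha\sqrt s\asymp\alpha\sqrt{\log(1/\alpha)}$.
\end{proof}

\end{document}
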